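# Unlabeled Manifold Learning: The Critical Smoothness for Re-identifying Shuffled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a table are $m$ independent samples from an unknown $r$-dimensional surface of class $C^\beta$ in $\mathbb R^n$, and each column is shuffled separately. For linear surfaces this is the unlabeled principal component analysis of Yao, Peng and Tsakiris. We show that re-identification is governed by smoothness, with critical exponent
$$\beta^*=\frac{r(n-1)}{n-r}$$
for data in general position. Above $\beta^*$, an algorithm running in time polynomial in $m$ restores all but a vanishing fraction of the rows, without seeds or aligned columns. Below $\beta^*$, no method can guarantee a positive fraction of the rows, even from exact data. If entries are also missing at any positive rate, then below $\beta^*$ the distribution cannot even be estimated consistently. We further determine how many digits each task requires. For every $\beta>\beta^*$ there is a range of precisions at which the distribution can be learned while almost no record can be re-identified.

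## 1. Introduction

A simple way to anonymize a table is to permute each of its columns independently. Every one-dimensional statistic survives, while the records appear to be destroyed. Yao, Peng and Tsakiris (2021) showed that this appearance can be misleading: a generic rank-deficient matrix is determined by its shuffled columns, up to the order of its rows. They called the recovery problem *Unlabeled Principal Component Analysis* (UPCA), extended it to missing entries, and motivated it by the need to understand the limits of re-identification.

Their theorem relies on algebraic genericity, and their algorithms require many columns to share one permutation. This leaves open which property of the data defeats shuffling. It could be linearity, a finite number of parameters, or just low dimension. It also leaves open whether one can learn the structure of the data without exposing the individuals.

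We answer both questions for tables with many records and a fixed number of attributes. Neither linearity nor a parametric model is needed, and low dimension is not enough.

A rough count explains the exponents. A patch of the surface of diameter $h$ contains about $k=mh^r$ records and lies within $t=h^\beta$ of a polynomial patch. Among all ways of taking one entry from each column, about $N=m^nh^rt^{n-r}$ fall equally close by chance. One expects to recognize the records when $N\ll k$, and to notice the patch when $\sqrt N\ll k$. At the smallest useful scale, $k\approx1$, both conditions become $\beta>\beta^*$. When rounding prevents $t$ from becoming that small, the two conditions separate.

### 1.1 Related Work

**Unlabeled matrix recovery.** Tsakiris (2022) extended generic uniqueness to permutations of all entries of a matrix, and Xie and Fan (2024) studied unions of subspaces. These models are finite-dimensional.

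**Broken samples.** Matching two shuffled files goes back to DeGroot, Feder and Goel (1971). Detection under a known law was studied by Bai and Hsing (2005) and Jiao, Wu and Xu (2025). Unknown relations between two files have been treated when they are linear (Lufkin, Wu and Xu, 2024) or monotone (Rigollet and Weed, 2019; Slawski and Sen, 2022). In our problem every pair of columns may be independent.

**Many files.** The closest work is that of Wang and Hu (2026). For known Gaussian or product laws, they show that matching has an all-or-nothing threshold governed by the shared information of Chan et al. (2015). Our index $\kappa$ is the analogue of that quantity for dimensions, and Theorem 2(a) is the counterpart of their converse for rounded data. Our other results concern an unknown law in an infinite-dimensional class.

Villani and Yang (2026) find a gap between detection and recovery for a matching planted in a hypergraph with independent edges. For one additive relation in a finite group, the exponent $n-2$ that appears below occurs in analyses of the split-and-mix protocol of Ishai et al. (2006) by Balle et al. (2020) and Ghazi et al. (2020).

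**Techniques.** Polynomial patches are standard for intact point clouds (Arias-Castro et al., 2005; Aamari and Levrard, 2019). Our count of disjoint false tuples follows Erdős and Tetali (1990). Using unmatched entries as cover is the "privacy blanket" idea of Balle et al. (2019).

### 1.2 Contributions

1. We give a polynomial-time linking algorithm for unknown smooth surfaces. It replaces genericity by an explicit combinatorial condition (Theorem 1).
2. We show that its requirements on smoothness and precision are sharp, and that the transition is from almost all rows to almost none (Theorem 2).
3. We find the threshold for learning the distribution (Theorem 3). The lower bound, our main technical contribution, uses a multiscale expansion to hide a smooth surface even when its points are observed exactly.

## 2. Theoretical Foundations

### 2.1 Problem Formulation

Fix $n>r\ge2$, $\beta\ge1$, $0<p\le1$ and $0<\gamma\le\infty$, and let $m\to\infty$. The rows $x_1,\dots,x_m$ are independent samples from a law $\mu$ on $\mathbb R^n$. They are released in three steps:

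1. Each entry is rounded down to a multiple of $\sigma=2^{-\lceil\gamma\log_2m\rceil}$. The value $\gamma=\infty$ means exact data.
2. Each entry is kept independently with probability $p$.
3. The surviving entries of each column are listed in an independent, uniformly random order.

A *tuple* is a choice of one position in each released column. It is *true* if its entries come from the same row, and *false* otherwise. A *linking procedure* outputs at most $m$ tuples.

Distances are in the supremum norm, and $\mu_B$ is the marginal on $B\subseteq[n]$. The $C^\beta$ norm bounds the derivatives up to order $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder constants of those of order $k$. Let $\mathcal I$ be a family of subsets of $[n]$ of size at most $r$, closed under taking subsets. We assume:

- **(A1)** $\mu$ is supported in the images of at most $L$ maps $f:[0,1]^r\to\mathbb R^n$ with $\|f\|_{C^\beta}\le L$.
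- **(A2)** For $I\in\mathcal I$, the marginal $\mu_I$ has a density bounded by $L$.

Put $\rho(B)=\max\{|I|:I\in\mathcal I,\ I\subseteq B\}$. The *linkage index* is
$$\kappa=\min_{\mathcal P}\frac{\sum_{B\in\mathcal P}\rho(B)-r}{|\mathcal P|-1},\tag{1}$$
where $\mathcal P$ ranges over partitions of $[n]$ with at least two blocks. Splitting off one coordinate shows that $\kappa\le1$.

We speak of *general position* when $\mathcal I$ contains all sets of size $r$. Then
$$\kappa=\frac{n-r}{n-1}.$$
Indeed, a partition with a block of size at least $r$ has ratio at least one in (1), and every other partition has numerator $n-r$.

A *linear model* is the law of $Az$, where $A\in\mathbb R^{n\times r}$ has rank $r$ and $z$ is uniform on $[0,1]^r$. Its family $\mathcal I$ consists of the linearly independent sets of rows of $A$.

### 2.2 Smooth Data Can Be Re-identified

**Theorem 1.** *Suppose $\kappa\min\{\beta/r,\gamma\}>1$. There is $\delta>0$ such that, with probability $1-o(1)$ uniformly under (A1) and (A2), the output of Algorithm 1 differs from the set of true tuples in $O(m^{1-\delta})$ elements. The running time is $m^{O(1)}$.*

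*For a fixed $\mu$, the densities in (A2) may be unbounded, with $o(m)$ in place of $O(m^{1-\delta})$.*

For example, let $\mu$ be the law of $f(z)$, where $f$ is real analytic of generic rank $r$. We may take $\mathcal I$ to be the matroid of the rows of its generic Jacobian. Then $\kappa>0$ exactly when this matroid is connected. In that case exact data can be re-identified.

### 2.3 The Threshold Is Sharp

**Theorem 2.** *In each of the following situations, the number of true tuples output by any linking procedure is $o(m)$ in probability.*

*(a) We have $\kappa\gamma<1$, and $\mu$ is a linear model or satisfies (A1) and (A2) in general position. The procedure may know $\mu$.*

*(b) The data are exact, $A$ defines a linear model with $\kappa\beta<r$, and $\mu$ is the law of $f_m(z)$ for suitable random maps with $\|f_m-A\|_{C^\beta}\to0$. These laws satisfy (A1) and (A2) with the family $\mathcal I$ of $A$ and a fixed $L$.*

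Both parts include $p=1$.

### 2.4 Learning Without Re-identification

Let $\mathcal M(\beta,L)$ consist of the laws in general position that satisfy (A1), (A2) and the following condition.

- **(A3)** Each map in (A1) satisfies $|f_I(z)-f_I(z')|\ge|z-z'|/L$ whenever $|I|=r$. Translating a one-dimensional marginal by $t$ changes it by at most $L|t|$ in total variation.

The class is *learnable* if some estimators $\hat\mu$ converge to $\mu$ in probability, in the Wasserstein distance $W_1$, uniformly over the class. For $\beta>\beta^*$ define
$$\gamma_0(\beta)=\frac{n-2}{n-r-r/\beta},\qquad \gamma^*=\frac{n-1}{n-r}.$$
Then $1<\gamma_0(\beta)<\gamma^*$, and $\gamma_0(\beta)\to\gamma^*$ as $\beta\downarrow\beta^*$.

**Theorem 3.**

*(a) If $\beta>\beta^*$ and $\gamma>\gamma_0(\beta)$, then $\mathcal M(\beta,L)$ is learnable.*

*(b) Let $p<1$. Suppose that $\beta<\beta^*$, with any $\gamma\le\infty$, or that $\beta>\beta^*$ and $\gamma<\gamma_0(\beta)$. Then $\mathcal M(\beta,L)$ is not learnable for sufficiently large $L$.*

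For $p<1$ and large $L$, the three theorems give the worst-case phase diagram of $\mathcal M(\beta,L)$ away from its boundaries.

| Regime | Distribution learnable | Rows linkable |
|---|---|---|
| $\beta<\beta^*$, any precision | no | almost none |
| $\beta>\beta^*$, $\gamma<\gamma_0(\beta)$ | no | almost none |
| $\beta>\beta^*$, $\gamma_0(\beta)<\gamma<\gamma^*$ | yes | almost none |
| $\beta>\beta^*$, $\gamma>\gamma^*$ | yes | almost all complete rows |

In the third regime both conclusions hold for every law in the class. Since $\gamma>1$ there, almost all released values in a column are distinct, so the protection does not come from ties.

We do not prove Theorem 3(b) for $p=1$, or for densities bounded below, since our hard laws vanish on a small part of the surface. The estimator in Theorem 3(a) is not claimed to be efficient.

## 3. Algorithm

Let $0<t\le h\le1$ with $h^\beta\le t$. Consider the polynomial maps $P:[0,1]^r\to\mathbb R^n$ of degree less than $\beta$ whose coefficients lie in $t\mathbb Z^n$, with constant term at most $C_0$ and other coefficients at most $C_0h$. Evaluate $P$ on a grid of mesh $1/\lceil h/t\rceil$. The *tube* of $P$ is the union of the cubes of the grid $t\mathbb Z^n$ within distance $C_1t$ of these values. For suitable constants $C_0,C_1$:

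- **(T1)** There are $t^{-O(1)}$ tubes, each a union of $O((h/t)^r)$ cubes of side $t$.
- **(T2)** If $\|f\|_{C^\beta}\le L$ and $Q$ is a cube of side at most $h$, some tube contains the $t$-neighborhood of $f(Q)$ and lies in its $O(t)$-neighborhood.

For (T2), rescale $Q$ to the unit cube and round the coefficients of the Taylor polynomial of $f$.

Under the hypothesis of Theorem 1, choose $\alpha$ and $\delta>0$ with
$$1/\kappa<\alpha<\min\{\beta/r,\gamma\},\qquad 3\delta<\alpha\kappa-1,\qquad \beta(1-2\delta)/r\ge\alpha .$$

> **Algorithm 1 (Greedy tube linking).**
> Set $t=m^{-\alpha}$ and $h=m^{-(1-2\delta)/r}$. Mark all entries unused. For each tube in turn:
>
> 1. Greedily form a maximal family of disjoint tuples of unused entries lying in the tube.
> 2. If the family has at least $m^\delta$ members, output them and mark their entries used.

There are $m^{O(1)}$ tubes and at most $m^n$ tuples. The running time is therefore polynomial in $m$, with an exponent depending on $n,r,\beta$.

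## 4. Proofs

Constants $C$ may change from line to line and never depend on $m$.

### 4.1 Proof of Theorem 1

Call a row *good* if all the densities in (A2) are at most $\log m$ at that row. For large $m$, bounded densities make every row good. For a fixed law with unbounded densities, the number $m_{\rm bad}$ of other rows is $o(m)$ in probability.

**Lemma 4.** *There is a constant $K$ such that, with probability $1-o(1)$, no tube contains $K$ disjoint false tuples made from good rows.*

*Proof.* Fix a tube. The row indices $(i_1,\dots,i_n)$ of a false tuple partition $[n]$ into $k\ge2$ blocks $B$, and distinct blocks are independent. Rounding moves entries by at most $t$. By (T1), the probability that these rows are good and the tuple lies in the tube is at most
$$C(h/t)^r\,t^{\sum_B\rho(B)}(\log m)^n .$$
Each partition arises from at most $m^k$ index vectors. By (1), the sum of these probabilities over all false index vectors is at most
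$$C(\log m)^n\,mh^r\sum_{k=2}^n(mt^\kappa)^{k-1}\le m^{-\delta}.$$
Events involving disjoint sets of rows are independent. Hence the tube contains $q$ such tuples with pairwise disjoint sets of rows with probability at most $m^{-\delta q}$. For a large constant $q$, this survives a union bound over all tubes.

In a family of tuples with disjoint entries, each tuple shares a row with fewer than $n^2$ others. So $K=n^2q$ suffices. ∎

At most $m^{1-\delta}$ families are accepted. By Lemma 4, at most $Km^{1-\delta}+nm_{\rm bad}$ outputs are false, and each of them uses entries of at most $n$ true tuples.

Every other missed true tuple remains entirely unused. By (T2), all true tuples lie in $O(h^{-r})$ tubes. If one of these tubes contains an entirely unused true tuple, its family was rejected, by maximality. That family had fewer than $m^\delta$ members and met every unused true tuple in the tube. Thus the tube contains fewer than $nm^\delta$ of them. Their total number is $O(m^\delta h^{-r})=O(m^{1-\delta})$. ∎

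### 4.2 Proof of Theorem 2

Deletions can be simulated, so let $p=1$. Write $\mu^0=\mu$ in (a), and let $\mu^0$ be the linear model in (b). For every $B$, a cube of side $t\le1$ has $\mu^0_B$-mass $O(t^{\rho(B)})$, and $O(t^{-\rho(B)})$ such cubes cover the support of $\mu^0_B$.

We reduce both parts to the following situation.

> $(*)$ We have $\sigma\asymp m^{-\gamma}$ with $\kappa\gamma<1$, and the rows are within $\sigma$ of independent samples from $\mu^0$. Given some side information, which reveals $o(m)$ rows, the other $m'$ rows have joint density at most $(C\sigma^{r-n})^{m'}$.

**Reduction of (a).** Replace each rounded entry by a uniform point of its rounding interval. This loses no information and gives $(*)$ with $m'=m$.

**Reduction of (b).** Choose an auxiliary $\gamma>\beta/r$ with $\kappa\gamma<1$, and put $\sigma=m^{-\gamma}$. Partition $[0,1]^r$ into cubes $Q$ of side $h\asymp m^{-(1+\delta)/r}$. Let $0\le\psi_Q\le1$ be a smooth bump supported in $Q$ and equal to one outside a boundary layer of width $hm^{-\delta}$. With independent uniform $\xi_Q\in[-1,1]^n$, set
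$$f_m(z)=Az+\sigma\sum_Q\psi_Q(z)\xi_Q .$$
The perturbation has $C^\beta$ norm $O(\sigma(hm^{-\delta})^{-\beta})$, which tends to zero for small $\delta$. For each basis $I\in\mathcal I$, the map $(f_m)_I$ is then bi-Lipschitz. This gives (A2).

In general position we may first enlarge $\beta$ into $(2,\beta^*)$, and then (A3) holds too. Indeed, translating one coordinate of $f_m$ by $t$ amounts to moving $z$ by a map within $O(|t|)$ of the identity in $C^1$.

Call a row *exceptional* if its parameter $z_i$ lies in a boundary layer or shares its cube with another row. The expected number of these rows is $O(m^{1-\delta})$. Reveal their indices, their parameters and the vectors $\xi_Q$ of their cubes.

The remaining parameters are independent and uniform, conditioned on an event of probability at least $2^{-m'}$. Given them, the corresponding rows are $Az_i+\sigma\xi_i$ with independent uniform $\xi_i$. Without the conditioning each such row has density at most $C\sigma^{r-n}$, so $(*)$ follows.

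**Counting.** Let $B_1,\dots,B_k$ attain (1), and reveal the links inside each block. Put $\Lambda=(m\sigma^\kappa)^{k-1}$, which grows as a positive power of $m$. Let $W$ be the $\sigma$-neighborhood of the support of $\mu^0$.

The unrevealed data are $k$ unordered sets of $m'$ points, one set in each $\mathbb R^{B_l}$. A *candidate* is an element of their product that lies in $W$. Classify candidates by which blocks come from the same row. Their expected number is at most
$$C\sum_{\mathcal P}m^{|\mathcal P|}\sigma^{\sum_{B\in\mathcal P}\rho(B)-r}\le Cm\Lambda ,$$
where $\mathcal P$ ranges over coarsenings of $\{B_l\}$. With probability $1-o(1)$ there are therefore at most $m\Lambda\log m$ candidates.

Fix such data, the side information, all auxiliary randomness, and $\epsilon>0$. Consider the ways to assemble the data into $m'$ ordered candidates of which at least $\epsilon m$ are outputs of the procedure. Their number is at most
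$$m'!\,2^m\sum_{j\le m'-\epsilon m}\frac{(m\Lambda\log m)^j}{j!}\le m'!\,(2e)^m(\Lambda\log m)^{m'-\epsilon m}.$$
The set of possible unordered data has volume at most
$$\prod_{l=1}^k\frac{(C\sigma^{|B_l|-\rho(B_l)})^{m'}}{m'!}.$$
Multiply these two bounds by the density in $(*)$, and use $m'!\ge(m/C)^{m'}$. The probability that there are at most $m\Lambda\log m$ candidates and $\epsilon m$ unrevealed rows are found is at most
$$C^m\Lambda^{-m'}(\Lambda\log m)^{m'-\epsilon m}\le(C\log m)^m\Lambda^{-\epsilon m}\to0 .\qquad ∎$$

### 4.3 Proof of Theorem 3(a)

By discarding digits, assume $\gamma_0(\beta)<\gamma<\gamma^*$. Let $h$ be the largest power of two with $h^\beta\le\sigma$, and put
$$k=mh^r,\qquad N=(h/\sigma)^r(m\sigma)^n .$$
For some $\eta>0$ and large $m$,
$$m\sigma\le m^{-\eta},\qquad 1\le k\le N\le m^{-\eta}k^2.\tag{2}$$
Let $\bar\mu$ be the rounded law on $\sigma\mathbb Z^n$. In this proof, $\lesssim$ hides powers of $\log m$.

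**The statistics.** Use tubes with $t=\sigma$. A *test set* $W$ consists of the lattice points that lie in one half-open cube of the grid $h\mathbb Z^n$ and in a union of at most $C_2$ tubes. We also require that any $r$ coordinates determine at most $C_2$ points of $W$.

There are $m^{O(1)}$ test sets. By (T2) and (A3), for large $C_2$, the part of the support of $\bar\mu$ in any grid cube lies in a test set for that cube.

Let $M_j$ average a function over the shifts $i\sigma e_j$, $1\le i\le\lceil\log m\rceil$. Define
$$g=\prod_{j=1}^n(\mathrm{Id}-M_j)\mathbf 1_W,\qquad S_W=\sum_{\text{tuples }y}g(y).$$
We claim that with probability $1-o(1)$, uniformly in $W$ and $\mu$,
$$S_W=mp^n\bar\mu(W)+o(k).\tag{3}$$

The claim implies the theorem. Choose $\hat\mu\in\mathcal M(\beta,L)$ that minimizes, to within $1$, the largest discrepancy in (3). The roundings of $\hat\mu$ and $\mu$ then agree to $o(h^r)$ on every test set. Thus $\hat\mu(c)\ge\mu(c)-o(h^r)$ for each of the $O(h^{-r})$ grid cubes $c$ charged by $\mu$. This gives $W_1(\hat\mu,\mu)=o(1)$.

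**The main term.** True tuples contribute $mp^n\int g\,d\bar\mu$ in expectation. Fix $j$ and an $r$-set $I$ not containing $j$. A point belongs to at most $C_2$ translates of $W$ in direction $e_j$, and all these translates project into one cube of side $h$ in $\mathbb R^I$. Their masses therefore sum to $O(h^r)$. The same holds for every translate of $W$, so
$$\int g\,d\bar\mu=\bar\mu(W)+O(h^r/\log m).$$

**The other terms.** Let $Y$ be the sum of a bounded kernel $G$ over all $d$-tuples of distinct indices of $m$ i.i.d. variables. For a division of the $d$ arguments into classes $F,K,U$, put
$$V(F,K,U)=m^{|K|}\sup_F\mathbb E_K\big(m^{|U|}\mathbb E_UG\big)^2 .$$
Here subscripts indicate the arguments maximized over or averaged. For every $q\ge2$,
$$\|Y-\mathbb EY\|_q\le C_{d,q}\,m^{d/q}\max_{F\cup K\ne\emptyset}V(F,K,U)^{1/2}.\tag{4}$$
This follows from the Hoeffding decomposition, decoupling (de la Peña, 1992), and the inequality
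$$\mathbb E\Big|\sum_{\mathbf i}H_{\mathbf i}\Big|^q\le C_{d,q}\sum_F\sum_{\mathbf i_F}\mathbb E_F\Big(\sum_{\mathbf i_{F^c}}\mathbb E_{F^c}H_{\mathbf i}^2\Big)^{q/2}$$
for decoupled kernels centered in each argument (Giné, Latała and Zinn, 2000, Section 2). Also $|\mathbb EY|^2\le V(\emptyset,\emptyset,[d])$.

Split $S_W$ according to the partition of $[n]$ induced by the row indices. Each part is such a sum $Y$, with one argument per block. Retention indicators only contribute factors at most one. We now bound $V$.

If $U$ contains a singleton $\{j\}$, transfer $\mathrm{Id}-M_j$ onto $\bar\mu_j$. By (A3), this gives a signed measure of total variation $\lesssim\sigma$. Since $m\sigma\le1$, Minkowski's inequality lets us move all singletons from $U$ to $F$.

The resulting kernel is bounded and supported on $\lesssim1$ translates of $W$. Fixing $a$ coordinates leaves $\lesssim(h/\sigma)^{(r-a)_+}$ points of its support. Let $F$ cover $a_F$ coordinates and let $F\cup K$ cover $a$. Then $V\lesssim V_1V_2$, where
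$$V_1=(h/\sigma)^{(r-a_F)_+}\prod_{B\in K\cup U}m\sigma^{\rho(B)},\qquad V_2=(h/\sigma)^{(r-a)_+}\prod_{B\in U}m\sigma^{\rho(B)} .$$
Because $\gamma<\gamma^*$, we have $m\sigma^{\rho(B)}\lesssim(m\sigma)^{|B|}$. When $|B|\le r$, this holds with an extra factor $m^{1-|B|}$. Since $mh\ge1$ and $N\ge1$, we also have
$$(h/\sigma)^{(r-a_F)_+}\le(h/\sigma)^r(m\sigma)^{a_F}.$$
In particular $V_1\lesssim N$. There are three cases.

- All blocks of $U$ have size between $2$ and $r$. Then $V_1\lesssim Nm^{-|U|}$ and $V_2\le m^{|U|}$, so $V\lesssim N$.
- Some block of $U$ has size greater than $r$, and $a\ge1$. Then $V_2\le m\sigma\le1$, so $V\lesssim N$.
- Some block of $U$ has size greater than $r$, and $a=0$. This case concerns only $\mathbb EY$. It is the main term if there is one block. Otherwise $|\mathbb EY|\lesssim k\,m\sigma$, which is $o(k)$.

Now (2), Markov's inequality applied to (4) with a large constant $q$, and a union bound over $W$ prove (3). ∎

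### 4.4 Proof of Theorem 3(b)

It suffices to treat two cases.

- **Case I:** $r<\beta<\beta^*$ and the data are exact, so that $\sigma=0$.
- **Case II:** $\beta>\beta^*$ and $\gamma<\gamma_0(\beta)$. We increase $\gamma$ slightly, and replace each rounded entry by a uniform point of its interval.

There is $\eta>0$ such that, for $r<a\le n$,
$$\text{(I)}\quad a-1-\tfrac\beta r(a-r)\ge\eta,\qquad\quad\text{(II)}\quad a-2-\gamma\big(a-r-\tfrac r\beta\big)\ge\eta.\tag{5}$$
Indeed, each expression is affine in $a$ and positive at $a=r$ and $a=n$.

Fix $\delta>0$ small in terms of $n,r,\beta,\eta$, and put $s=\lceil m^\delta\rceil$. A small constant $\theta>0$ is chosen last. Multiplicative constants do not depend on $\theta$, and the exponents in $s^{O(1)}$ depend only on $n,r,\beta$.

We construct random surfaces of total mass $\theta$ and show that their location has little effect on the release.

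#### 4.4.1 Random sheets with uniform marginals

Let $A$ have rows $(1,j,\dots,j^{r-1})$, $j\in[n]$. Its entries and its $r\times r$ minors are nonzero. Let $\lambda_v$ be the law of $Az+v\bmod1$ on $[0,1)^n$. Under $\lambda_v$, any $r$ coordinates are independent and uniform.

For $3\le\ell\le\lceil3/\delta\rceil$, partition $[0,1]^r$ into *level-$\ell$ cubes* $Q$ of side $h_Q=s^{-\ell}$. The finest cubes have volume at most $m^{-3}$. Let $\psi_Q$ be a bump supported inside $Q$, equal to one at distance at least $h_Q/s$ from its boundary, with $C^\beta$ norm $O((s/h_Q)^\beta)$. Let $Z$ be the set of points outside all these boundary layers.

With independent uniform $\xi_Q\in[0,1]^n$, define
$$f(z)=Az+v+\sum_Qs^{-1}(h_Q/s)^\beta\,\psi_Q(z)\,\xi_Q .$$
The sum has $C^\beta$ norm $O(1/s)$. A *sheet* is the image $\lambda_f$ of Lebesgue measure on $Z$ under $f\bmod1$.

If $w_1,\dots,w_n$ are bounded by $c$, the $j$th marginal of $\big(\sum_lw_l(x_l)\big)\lambda_f$ has density
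$$w_j+\sum_{l\ne j}\int w_l+O(c/s)\quad\text{uniformly.}\tag{6}$$
To see this, note that for $|I|=r$ the map $f_I$ is a covering of the torus of degree $|\det A_I|$, with Jacobian $(1+O(1/s))\det A_I$. So before the boundary layers are removed, pairs of coordinates have density $1+O(1/s)$. Each pair $(f_j,z_i)$ has a bounded joint density, since no row of $A$ is parallel to $e_i$. Hence the layers contribute only $O(1/s)$ to the density of $f_j$.

We correct the error in (6) with further independent sheets. Put $\theta_i=\theta s^{-(i-1)/2}$. At stage $i$ we have target densities $\tau_j=(1+o(1))\theta_i$ with a common integral $M$, starting from $\tau_j=\theta$. Give the $i$th sheet the weight
$$w(x)=\sum_j\tau_j(x_j)-(n-1)M-\theta_{i+1}\in[0,2\theta],$$
and subtract its marginals from the targets. By (6), the new targets are $(1+o(1))\theta_{i+1}$, and they again have a common integral. Each weight function depends only on the earlier sheets.

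After a bounded number of stages, $\theta_i\le m^{-2}$. We finish by giving $\lambda_v$ the weight $\sum_j\tau_j(x_j)-(n-1)M$, which meets the targets exactly.

The sum $\nu$ of these measures has all marginal densities equal to $\theta$. Set
$$\mu=(1-\theta)\lambda_0+\nu .$$
Reduction modulo one requires only boundedly many translates of each map. Hence $\mu\in\mathcal M(\beta,L)$ for a fixed $L$. Moreover, $\mu\to(1-\theta)\lambda_0+\theta\lambda_v$ in $W_1$, uniformly in the random choices.

#### 4.4.2 A calculus for shuffled data

For now let the number of rows be Poisson with mean $m$. A release is a finite point configuration in $[n]\times[0,1)$. Finite signed measures on configurations form a commutative Banach algebra under superposition, with the total variation norm. Its unit $1$ is the law of the empty configuration.

Let $\Pi^b$ be the law of a Poisson process of constant intensity $bm$, and define
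$$\|X\|_b=\|\Pi^bX\|_{\rm TV}.$$
This decreases in $b$ and satisfies $\|XY\|_{b+b'}\le\|X\|_b\|Y\|_{b'}$.

Let $1+u_j(x)$ be the law of a single released entry in column $j$ with underlying value $x$. A row $x$ contributes $\prod_j(1+pu_j(x_j))$. Rows with Poisson intensity $m\omega$ therefore produce the law
$$\exp\Big(mp\sum_j\int u_j\,d\omega\Big)\,e^{D(\omega)},\qquad D(\omega)=m\int\sum_{|J|\ge2}p^{|J|}\prod_{j\in J}u_j(x_j)\,d\omega(x).$$
The first factor describes independent Poisson columns. We need two facts.

**(N1)** If the one-dimensional marginals of $\omega$ have densities at most $b$, then $\Pi^be^{D(\omega)}$ is a probability measure. It describes the rows together with independent entries that fill each column to intensity $bm$. Consequently, any average of such exponentials has $\|\cdot\|_b=1$.

**(N2)** Write $[y]$ for the law of the single point $y$. For a bounded function $\varphi$ of $e$ points,
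$$\Big\|\int\varphi(y)\prod_{i=1}^e([y_i]-1)\,dy\Big\|_b\le\sqrt{e!}\,(bm)^{-e/2}\|\varphi\|_2 .$$
Indeed, by the Mecke formula, multiplying this integral by $\Pi^b$ gives a measure with density $(bm)^{-e}I_e(\varphi)$ relative to $\Pi^b$. Here $I_e$ is the multiple Wiener–Itô integral, and $\mathbb EI_e(\varphi)^2\le e!(bm)^e\|\varphi\|_2^2$ (Last and Penrose, 2017, Chapters 4 and 12).

#### 4.4.3 Hiding one sheet

Fix a weight function $0\le w\le2\theta$. Put
$$D(z)=m\,w(f(z))\mathbf 1_Z(z)\sum_{|J|\ge2}p^{|J|}\prod_{j\in J}u_j(f_j(z)),\qquad D_Q=\int_QD(z)\,dz,$$
with $f$ read modulo one. Let $\mathbb E_Q$ denote expectation given the vectors $\xi$ at all levels coarser than $Q$. A *term of order $k$* on $Q$ is an element
$$\mathbb E_Q\int_{Q^k}\chi(z_1,\dots,z_k)\prod_{i=1}^kD(z_i)\,dz,$$
where $0\le\chi\le1$ is deterministic. Set $\varepsilon=\theta s^{-3(r-1)}$. The bounds below are uniform in $Q$, $w$ and the conditioning.

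**Lemma 5.** *For fixed $k$ and $b>0$, and large $m$, every term $T$ of order $k$ satisfies $\|T\|_b\le C\varepsilon^k$.*

*Proof.* Split $T$ into boundedly many parts. In each part, fix the set $J_i$ taken from $D(z_i)$, and fix, for each pair of points, the finest level at which they share a cube. Write $a_i=|J_i|$.

List a subset $S\subseteq[k]$ in any order. Let $d_i$ be the side of the smallest cube containing $z_i$ and an earlier point, with $d_i=h_Q$ for the first point. The product
$$M(S)=\prod_{i\in S}md_i^r$$
does not depend on the order, since it is determined by the number of cubes that $S$ meets at each level.

Choose $S$, possibly empty, to minimize $M(S)\varepsilon^{-|S|}$. Then $M(S)\le\varepsilon^{|S|}$. List $S$ first, followed by the remaining points in decreasing order of $a_i$. For the remaining points put $y_i=md_i^r/\varepsilon$. By minimality,
$$\text{every initial product of the }y_i\text{ is at least }1.\tag{7}$$

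No remaining point has $d_i$ equal to the finest side. Otherwise, adding it to $S$, together with a point in the same finest cube if necessary, would multiply $M(S)$ by at most $m^2\cdot m^{-3}<\varepsilon^2$. This contradicts minimality.

Now fix the points in $S$ and condition on the vectors $\xi$ of all cubes containing them. Bounding their factors in total variation and integrating over their positions costs at most $CM(S)\le C\varepsilon^{|S|}$. What remains has the form in (N2), with $\varphi\ge0$ and
$$\|\varphi\|_1\le\prod_{i\notin S}2\theta md_i^r .$$

To bound $\|\varphi\|_\infty$, integrate out the remaining points in reverse order. At each step, condition on the earlier points and the vectors of all cubes containing them. The $a_i$ entries of point $i$ then have intensity density at most
$$\varphi_i=\begin{cases}C\theta m\,d_i^{\,r-a_i},&a_i\le r,\\[2pt] m\,s^{O(1)}\max\{d_i^\beta,\sigma\}^{r-a_i},&a_i>r.\end{cases}\tag{8}$$

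The first bound holds because $z_i$ ranges in a cube of side $d_i$, on which every $r$-coordinate projection of $f$ is bi-Lipschitz.

For the second, $z_i$ lies in a cube of side $d_i/s$ containing no earlier point. The vector of that cube adds independent uniform noise of width $t=s^{-1}(d_i/s^2)^\beta$. If we omit this level from $f$, the preimage of a box of side $t$ under $f_{J_i}$ has volume $O(t^r)$. The density is therefore $O(mt^{r-a_i})$. In Case II, averaging over rounding cells preserves these bounds and also gives $O(m\sigma^{r-a_i})$. This proves (8).

Thus $\|\varphi\|_\infty\le\prod_{i\notin S}\varphi_i$. By (N2) and $\|\varphi\|_2^2\le\|\varphi\|_1\|\varphi\|_\infty$, the remaining factor has norm at most $C\prod_{i\notin S}\zeta_i^{1/2}$, where
$$\zeta_i=\theta m^{1-a_i}d_i^r\varphi_i .$$

If $a_i=2$, then $\zeta_i\le C\theta^2d_i^{2r-2}\le C\varepsilon^2$. If $3\le a_i\le r$, then $\zeta_i\le C/m\le\varepsilon^2$.

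Let $a_i>r$. In Case II, (5) and $\beta>r$ give
$$\zeta_i\le s^{O(1)}m^{2-a_i}\sigma^{r/\beta-(a_i-r)}\le s^{O(1)}m^{-\eta}\le\varepsilon^2 .$$
In Case I, put $c_i=\beta(a_i-r)/r-1>0$. Then (5) gives
$$\zeta_i\le s^{O(1)}m^{-\eta}(\varepsilon y_i)^{-c_i}\le\varepsilon^2y_i^{-c_i}.$$
The points with $a_i>r$ come first among the remaining points, and their $c_i$ are nonincreasing. Summation by parts and (7) give $\prod_iy_i^{-c_i}\le1$ over these points.

In both cases the remaining factor has norm at most $C\varepsilon^{k-|S|}$. ∎

The next lemma shows that terms of bounded order suffice, although a cube may contain polynomially many rows. Put $\Delta_Q=\mathbb E_Qe^{D_Q}-1$.

**Lemma 6.** *For every $H>0$ we can write*
$$\Delta_Q=\mathbb E_QD_Q+T_Q+R_Q ,$$
*where $T_Q$ is a sum of boundedly many terms of bounded orders at least two, and $\|R_Q\|_b=O(m^{-H})$ for every fixed $b>0$. In particular,*
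$$\|\Delta_Q\|_b\le C\varepsilon,\qquad\|\Delta_Q-\mathbb E_QD_Q\|_b\le C\varepsilon^2 .$$

*Proof.* The last two bounds follow from the expansion and Lemma 5. We prove the expansion by induction from the finest level, using the same list of orders for all cubes of a level.

At the finest level, $\|D_Q\|_{\rm TV}\le Cm^{-2}$, so we truncate the exponential series.

Otherwise, enumerate the $s^r$ children of $Q$, and write $\Delta_i$ for their elements and $\Delta_S=\prod_{i\in S}\Delta_i$. The children are independent given $\xi_Q$ and the coarser vectors. Hence $1+\Delta_Q$ is the average over $\xi_Q$ of
$$\prod_i(1+\Delta_i)=\sum_{|S|<K}\Delta_S+\sum_{|S|=K}\Delta_S\prod_{i>\max S}(1+\Delta_i).$$

The rows from $Q$ have column intensities $O(mh_Q^{r-1})=o(m)$. By (N1), the last product has norm one for any fixed $b>0$. Divide $b$ among the $K+1$ factors. Since $s^r\varepsilon\le1/s$, the second sum has norm at most
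$$(Cs^r\varepsilon)^K=O(s^{-K}).$$
This is $O(m^{-H})$ for a fixed $K\ge\max\{2,H/\delta\}$.

In the first sum, insert the expansions of the children with exponent $H+rK$. Their remainders contribute $O(m^{-H})$. By conditional independence, a product of terms on distinct children becomes a term on $Q$ after averaging over $\xi_Q$.

Fix $|S|$ and the term chosen in each factor. The functions $\chi$ obtained for different $S$ have disjoint supports, so their sum is again a single term. We therefore obtain boundedly many terms. Those of order one sum to $\mathbb E_QD_Q$. ∎

**Lemma 7.** *Fix $b>0$. For small $\theta$,*
$$\|\mathbb Ee^{D(w\lambda_f)}-1\|_{2b}\le C\theta+o(1).$$

*Proof.* Let $Q$ range over the $s^{3r}$ cubes of level three, which are independent. Put $\bar D_Q=\mathbb ED_Q$ and $\bar D=\sum_Q\bar D_Q$. We have
$$e^{\bar D_Q}-1-\bar D_Q=\bar D_Q^2\int_0^1(1-t)e^{t\bar D_Q}\,dt .$$
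Lemma 5 and (N1) bound its norm by $C\varepsilon^2$. Lemma 6 then gives $\|1+\Delta_Q-e^{\bar D_Q}\|_b\le C\varepsilon^2$.

Replace the factors of $\prod_Q(1+\Delta_Q)$ one at a time. For small $\theta$, the other factors together have norm one by (N1). Thus
$$\|\mathbb Ee^{D(w\lambda_f)}-e^{\bar D}\|_{2b}\le Cs^{3r}\varepsilon^2\le C\theta^2,$$
where we used $r\ge2$.

Next, $e^{\bar D}-1=\bar D\int_0^1e^{t\bar D}dt$, so $\|e^{\bar D}-1\|_{2b}\le\|\bar D\|_b$. As in (8), the part of $\bar D$ indexed by $J$ has density at most $C\theta m$ for $|J|=2$. For $|J|\ge3$, the level-three vectors bound its density by $ms^{O(1)}$. By (N2),
$$\|\bar D\|_b\le C\theta+m^{-1/2}s^{O(1)}=C\theta+o(1).\qquad ∎$$

#### 4.4.4 Completion of the proof

Reveal all rows from the component $(1-\theta)\lambda_0$ that retain at least two entries. They are independent of everything else, and their law does not depend on $v$.

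Put $b=p(1-p)^{n-1}/4$, which is positive because $p<1$. The rows of this component that retain exactly one entry contribute $\Pi^{4b(1-\theta)}$. Since $\nu$ has uniform marginals, the unrevealed entries have law
$$\Pi^{b'}\,\mathbb Ee^{D(\nu)},\qquad b'=4b(1-\theta)+p\theta\ge3b .$$

The last component of $\nu$ has mass $O(m^{-2})$, so removing its factor costs $O(1/m)$. Remove the factors of the sheets one at a time, starting with the last. Given the earlier sheets, its weight is fixed and Lemma 7 applies. The earlier factors together have norm one by (N1). Thus, for every $v$, the law of the unrevealed entries is within $C\theta+o(1)$ of $\Pi^{b'}$.

We may also reveal the total number of rows. Given the data, this amounts to revealing $E+Y$. Here $E$ counts the empty rows from $(1-\theta)\lambda_0$, and
$$Y=\sum_{\text{rows from }\nu}(1-\text{number of retained entries}).$$
The variable $E$ is independent of the rest and is Poisson with mean of order $m$. The law of $Y$ does not depend on $v$, and its variance is $O(\theta m)$. Shifting $E$ by an integer $y$ changes its law by $O(|y|/\sqrt m)$. Replacing $Y$ by its rounded mean therefore costs $C\sqrt\theta+o(1)$ in total variation.

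Choose $v$ with $\lambda_v\ne\lambda_0$, which is possible since $r<n$. The experiments with translations $0$ and $v$ are within $C\sqrt\theta+o(1)$ of each other. This is less than $1/2$ for small $\theta$, whereas their laws $\mu$ have distinct limits in $W_1$.

If the class were learnable, we could apply the estimator for the revealed number of rows. In Case II, the slight increase of $\gamma$ supplies the digits it needs with probability $1-o(1)$. This would distinguish the two experiments with vanishing error, a contradiction. ∎
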